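\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tow}{tow}

\title{Error Function Regularization on a Fixed Support:\\
Tower-Size Counterexamples and\\ Tarski's Exponential Function Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error function (ERF) regularization of Guo, Lou, Qin, and Yan interpolates between the $L_0$ and $L_1$ norms through a parameter $\sigma$. In the noise-free constrained model, its global minimizer recovers every signal on a given support if and only if the sensing matrix has a generalized null space property (gNSP) on that support. In this paper, we prove limits on how far this criterion can be simplified. For every $k$, we construct a matrix with $O(k)$ columns and bounded integer entries, together with a support, on which ERF recovers every signal with entries up to $\sigma$ times a tower of $k$ exponentials, and yet fails for a larger signal. On the same support, $L_1$, $L_p$ with $0<p<1$, transformed $L_1$, and log-sum recover all signals. More generally, any system of strict inequalities between exponential polynomials can be encoded in the gNSP. Hence an algorithm that checks the gNSP of ERF on one support would decide the theory of the real exponential field, which is an open problem of Tarski. The check is also $\forall\R$-hard, although the corresponding check for all supports of a given size lies in coNP.
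\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing seeks a sparse vector $\vx$ from an under-determined set of linear measurements $\vA\vx$. The standard approach picks the feasible vector of least $L_1$ norm. It recovers every signal supported on an index set $S$ exactly when $\vA$ has the \textit{null space property} (NSP) on $S$ \cite{DH,CDD}. Success depends only on the signs of the signal, so this property can be tested on the finitely many signals with entries $\pm1$ on $S$.

Nonconvex regularizations are used to reduce the bias of $L_1$ on large entries. Guo, Lou, Qin, and Yan \cite{GLQY} introduced the error function (ERF) regularization
\begin{equation}\label{eq:erf}
J_\sigma(\vx)=\sum_{j=1}^n\Phi_\sigma(|x_j|),\qquad \Phi_\sigma(t)=\int_0^t e^{-\tau^2/\sigma^2}\,d\tau,\qquad\sigma>0 .
\end{equation}
They proved that minimizing $J_\sigma$ recovers every signal on $S$ if and only if a \textit{generalized null space property} (gNSP) holds on $S$, and they obtained a criterion for all $s$-sparse signals by letting $S$ vary. They remarked that the latter criterion is NP-hard to verify, and left the comparison of gNSP with NSP for future work. Zhou \cite{Zhou} extended the criterion to a wider family of penalties.

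For all $s$-sparse signals at once, this comparison is largely understood. Concave symmetric penalties are at least as good as $L_1$ \cite{GN,TW}, while separable ones with a finite slope at the origin gain only in borderline cases \cite{CG,LJG}. For $L_1$ the verification problem is coNP-complete \cite{TP}. Much less is known for one fixed support. Tran and Webster \cite{TW} showed by a $4\times5$ example for $L_1$-$L_2$ that the NSP on a support need not carry over to a nonconvex model. One may still hope that a failure of ERF always shows up at a reasonable amplitude, or at least that it can be detected by an algorithm.

In this paper, we refute the first hope and show that the second would settle a long-standing problem in logic. All results concern global minimizers of the noise-free constrained model, and the matrices are designed for the purpose. Our contributions are the following.
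\begin{enumerate}
\item[(a)] We convert any system of strict inequalities between exponential polynomials into an integer matrix and a support, so that ERF recovers every signal on the support if and only if the system has no solution. In either case, $L_1$, $L_p$ with $0<p<1$, transformed $L_1$, and log-sum recover every signal on the support (Theorem~\ref{thm:main}).
\item[(b)] We obtain matrices with $n$ columns and bounded integer entries for which ERF fails on a support, but only for signals with an entry larger than $\sigma$ times an exponential tower of height $\Omega(n)$ (Theorem~\ref{thm:tower}). For the usual piecewise rational penalties, a doubly exponential bound suffices.
\item[(c)] We prove that checking the gNSP of ERF on a given support is $\forall\R$-hard, and that any algorithm for it, whatever its running time, would decide the theory of the real exponential field (Theorem~\ref{thm:verify}).
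\end{enumerate}

To our knowledge, neither a non-elementary amplitude bound nor a reduction from Tarski's problem has appeared for a sparse recovery condition. The closest result is due to Isac \emph{et al.}\ \cite{IZBK}, who proved that verifying deep networks with ReLU, sigmoid, tanh, and logarithmic activations is equivalent to Tarski's problem. There one may compose nonlinear functions and impose many exact constraints. The gNSP is a single inequality in which one function is applied to linear forms without constant terms, and it must hold at every scale. We use three ideas from elsewhere: generating polynomials by finite differences of a ridge function \cite{LLPS}, simulating arithmetic by Taylor expansion at a tiny scale \cite{MS}, and forming nonnegative polynomials from the arithmetic--geometric mean inequality \cite{Rez}.

Section~\ref{sec:prelim} collects the background and the baselines for comparison. The construction is given in Section~\ref{sec:con}, and the lower bounds are derived in Section~\ref{sec:lower}. Section~\ref{sec:end} concludes.

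\section{Preliminaries}\label{sec:prelim}

Matrices and vectors are written in bold. For $\vv\in\R^n$ and $S\subseteq\{1,\dots,n\}$, the vector $\vv_S$ agrees with $\vv$ on $S$ and vanishes elsewhere. Absolute values, exponentials, and inequalities of vectors are taken entry by entry. We write $J=J_1$, $\Phi=\Phi_1$, and $\phi(t)=\Phi(|t|)$. Thus $\Phi$ is odd and has bounded derivatives of every order, while $\phi$ is even, bounded, Lipschitz, and subadditive. Note that $J_\sigma(\vx)=\sigma J(\vx/\sigma)$.

\subsection{Sparsity-promoting models}

Let $\psi$ be an increasing concave function on $[0,\infty)$ with $\psi(0)=0$, and let $J^\psi(\vx)=\sum_j\psi(|x_j|)$. We say that $\psi$ \emph{recovers} $\vx$ if $\vx$ is the unique solution of
\[
\min_{\vz\in\R^n}J^\psi(\vz)\quad\text{s.t.}\quad\vA\vz=\vA\vx .
\]
ERF is the case $\psi=\Phi_\sigma$. A \emph{Bernstein penalty} is a nonzero finite function of the form
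\begin{equation}\label{eq:bern}
\psi(t)=\psi_0t+\int_{(0,\infty)}(1-e^{-\zeta t})\,d\varpi(\zeta),
\end{equation}
with $\psi_0\ge0$ and a nonnegative measure $\varpi$. Examples are $t^p$ for $0<p\le1$, transformed $L_1$ (TL1) $(\theta+1)t/(\theta+t)$, and log-sum $\log(1+t/\theta)$, where $\theta>0$.

\begin{definition}
A matrix $\vA$ has the gNSP of $\psi$ on $S$ if $J^\psi(\vv_S)<J^\psi(\vv_{S^c})$ for all nonzero $\vv\in\ker(\vA)$. It has the gNSP of order $s$ if this holds for all $S$ with $|S|\le s$. The case $\psi(t)=t$ is the NSP.
\end{definition}

The gNSP on $S$ is necessary and sufficient for $\psi$ to recover every signal supported on $S$ \cite{GN,TW,GLQY}. For ERF it does not depend on $\sigma$, since the kernel is invariant under scaling.

\subsection{Baselines for the null space property}\label{sec:base}

The first proposition is a mild refinement of known comparisons \cite{TW,CG,LJG}. We include it for contrast with the case of one support.

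\begin{proposition}\label{prop:order}
Let $1\le s<n$. The gNSP of ERF of order $s$ holds if and only if $\|\vv_S\|_1\le\|\vv_{S^c}\|_1$ for all $\vv\in\ker(\vA)$ and $|S|\le s$, and no kernel vector has exactly $2s$ nonzero entries, all of the same magnitude. In particular, it follows from the NSP of order $s$, it implies the NSP of order $s-1$, and for rational matrices deciding it is in coNP.
\end{proposition}

\begin{proof}
The first condition is necessary because $J(\tau\vv)/\tau\to\|\vv\|_1$ as $\tau\to0^+$, and the second is clearly necessary. Assume both. Take a nonzero $\vv\in\ker(\vA)$, let $S$ index its $s$ largest magnitudes, and let $\theta$ be the smallest of these. Then $\theta>0$, since otherwise $\vv_{S^c}=\h0$. As $\Phi(t)/t$ is strictly decreasing for $t>0$,
\[
J(\vv_S)\le\frac{\Phi(\theta)}{\theta}\|\vv_S\|_1\le\frac{\Phi(\theta)}{\theta}\|\vv_{S^c}\|_1\le J(\vv_{S^c}).
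\]
Equality throughout would force exactly $2s$ nonzero entries, all of magnitude $\theta$. This proves the gNSP. Moving an entry of magnitude $\theta$ out of $S$ gives the NSP of order $s-1$. Finally, a violation of either condition is certified by guessing $S$ and a sign pattern and solving a linear program.
\end{proof}

On a fixed support, the comparison goes the other way.

\begin{proposition}\label{prop:mix}
If ERF recovers every signal supported on $S$, then so does every nonlinear Bernstein penalty, and $\|\vv_S\|_1\le\|\vv_{S^c}\|_1$ on $\ker(\vA)$.
\end{proposition}

\begin{proof}
The $L_1$ inequality follows by scaling, as above. Integrating the classical scale mixture identity $e^{-\zeta\tau}=\frac{\zeta}{\sqrt\pi}\int_0^\infty e^{-\zeta^2\sigma^2/4}e^{-\tau^2/\sigma^2}d\sigma$ (see \cite{AM}) over $\tau\in[0,t]$ gives
\begin{equation}\label{eq:mix}
1-e^{-\zeta t}=\frac{\zeta^2}{\sqrt\pi}\int_0^\infty e^{-\zeta^2\sigma^2/4}\,\Phi_\sigma(t)\,d\sigma .
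\end{equation}
The gNSP of ERF holds for all $\sigma$ at once, so \eqref{eq:mix} and \eqref{eq:bern} give the claim.
\end{proof}

Next consider capped $L_1$, TL1, SCAD, or MCP with fixed rational parameters. These penalties are piecewise rational. If we add one variable for each value $\psi(|v_j|)$, the violations of the gNSP on $S$ form a subset of $\R^{2n}$ described by $O(n)$ polynomials of bounded degree. Hence the gNSP is decidable for rational matrices \cite{Tarski}. When the integer coefficients are bounded, such a set, if nonempty, contains a point of norm at most $2^{2^{O(n)}}$ \cite{BR}. So if one of these penalties fails on $S$ for a matrix with bounded integer entries, it fails for a signal $\vv_S$ of at most doubly exponential size. Decidability also holds for the transcendental penalty $1-e^{-t}$: parametrize the kernel by integer linear forms in $\vu$ and take the $e^{u_i}$ as variables.

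\subsection{Exponential polynomials}

An \emph{exponential polynomial} is a function $g(\vt)=P(\vt,e^{\vt})$ on $\R^d$, where $P$ is a polynomial with integer coefficients. Let $\cG$ be a finite set of such functions. A \emph{system over $\cG$} is a list
\begin{equation}\label{eq:system}
\Sigma:\qquad g_j(\vt)=P_j(\vt,e^{\vt})>0,\qquad j=1,\dots,k,
\end{equation}
in which each $g_j$ arises from a member of $\cG$ by renaming variables. We assume that $k\ge1$ and that every variable is used, so $d=O(k)$.

Tarski \cite{Tarski} asked whether the first-order theory of $\R_{\exp}=(\R,+,\cdot,<,\exp)$ is decidable. Macintyre and Wilkie \cite{MW} proved that it is if Schanuel's conjecture holds, and that decidability is equivalent to a weak form of that conjecture; see \cite{BG} for a recent account. We use two unconditional results, and only in Theorem~\ref{thm:verify}(b).
\begin{itemize}
\item[(F1)] The theory of $\R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences. Consequently, it is decidable if the exponential polynomials that have a real zero can be enumerated by an algorithm \cite{MW}.
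\item[(F2)] If an exponential polynomial $g$ has a zero in $\R^d$, then there are exponential polynomials $\h f=(f_1,\dots,f_d)$ and a common zero of $g$ and $\h f$ at which the Jacobian of $\h f$ is invertible \cite{Wilkie,MW}.
\end{itemize}

\section{Proposed construction}\label{sec:con}

We shall use kernel vectors with two kinds of entries. Small entries carry out polynomial arithmetic through the Taylor expansion of $\Phi$, and large entries supply Gaussians through its derivatives. The approximation errors are absorbed by nonnegative terms, which become negligible as the large entries tend to infinity.

Fix $\cG$, and let $q\ge1$ bound the degrees of the polynomials that define its members. Let $c$ be the least even integer with $c\ge\max\{14,q\}$, and set
\[
a=c^2,\quad b=(c+1)^2,\quad\kappa=c+2,\quad M=b+6,\quad N=(M+2)^2,\quad\nu=q+2 .
\]
Then $M$ and $N$ are odd, and
\begin{equation}\label{eq:par}
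3b<5a,\qquad 2\nu+1\le M,\qquad M+2\le\kappa^2<\tfrac43a,\qquad M+2\le N/M .
\end{equation}
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\cG$ and, in Lemmas~\ref{lem:fd} and~\ref{lem:block}, on the polynomial or block at hand.

\subsection{Properties of ERF sums}

An \emph{ERF sum} is a finite sum $\sum_i\gamma_i\phi(\ell_i(\vu))$ with rational coefficients $\gamma_i$ and linear forms $\ell_i$ with integer coefficients. Every ERF sum is even, bounded, and Lipschitz.

\begin{lemma}\label{lem:fd}
Let $p(\vxi)$ be a rational homogeneous polynomial of degree $j$, where $1\le j<N$. One can compute an ERF sum with the following behavior for $\vxi\ge\h0$ and $\omega=\|\vxi\|_\infty\le1$.
\begin{enumerate}
\item[(a)] If $j$ is odd, it is a function of $\vxi$ and equals $p(\vxi)+O(\omega^N)$.
\item[(b)] If $j$ is even, it is a function of $(\vxi,t)$ and equals, uniformly in $t\in\R$,
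\[
p(\vxi)\,\Phi^{(j)}(|t|)+O(\omega^N)+O(\omega)\,\mathbf 1_{\{-C\omega\le t<0\}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p(\vxi)=\sum_\alpha p_\alpha\vxi^\alpha$, and let $\h w$ range over the vectors with entries in $\{0,\dots,N-1\}$. The monomials of degree less than $N$ are linearly independent on this grid. So we can compute rationals $\gamma_{\h w}$ with $\sum_{\h w}\gamma_{\h w}\h w^\alpha=\alpha!\,p_\alpha$ for all $|\alpha|<N$. In particular, $\sum_{\h w}\gamma_{\h w}=0$. Taylor's theorem gives, uniformly in $t$,
\begin{equation}\label{eq:fd}
\sum_{\h w}\gamma_{\h w}\Phi(t+\h w\cdot\vxi)=p(\vxi)\,\Phi^{(j)}(t)+O(\omega^N).
\end{equation}
For (a), put $t=0$, note that $\h w\cdot\vxi\ge0$, and divide by the nonzero integer $\Phi^{(j)}(0)$.

For (b), take $\sum_{\h w}\gamma_{\h w}\phi(t+\h w\cdot\vxi)$. If $t\ge0$, this is the left side of \eqref{eq:fd}. If $t<-C\omega$ with $C$ large, all arguments are negative, so it is minus the left side of \eqref{eq:fd}, and $-\Phi^{(j)}(t)=\Phi^{(j)}(|t|)$. In the remaining range the sum is $O(\omega)$, because $\phi$ is Lipschitz and $\sum_{\h w}\gamma_{\h w}=0$, and $p(\vxi)$ is $O(\omega)$ as well.
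\end{proof}

We need three ERF sums in one variable.
\begin{itemize}
\item Lemma~\ref{lem:fd}(a) with $p(t)=t$ gives an ERF sum $\Theta$ such that
\begin{equation}\label{eq:Theta}
\Theta(t)=|t|+O(|t|^N)\qquad(t\in\R).
\end{equation}
\item Take the divided difference of $\vartheta\mapsto e^{-\vartheta t^2}$ at the nodes $i^2$, $1\le i\le(N+1)/2$. By the mean value theorem for divided differences, there are rationals $\gamma_i$ such that $\sum_i\gamma_ie^{-i^2t^2}=t^{N-1}e^{-\vartheta(t)t^2}$ with $1\le\vartheta(t)\le N^2$. Integrating over $[0,|t|]$ shows that $\Gamma(t)=\sum_i(\gamma_i/i)\phi(it)$ satisfies
\begin{equation}\label{eq:Gamma}
C^{-1}\min\{|t|,1\}^N\le\Gamma(t)\le C\min\{|t|,1\}^N .
\end{equation}
\item The function $D(t)=\phi(2\kappa t)-\phi(\kappa t)=\int_{\kappa|t|}^{2\kappa|t|}e^{-\tau^2}d\tau$ satisfies
\begin{equation}\label{eq:D}
\min\{\kappa|t|,1\}\,e^{-(\kappa|t|+1)^2}\le D(t)\le e^{-\kappa^2t^2}.
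\end{equation}
\end{itemize}

\subsection{Reduction to a single inequality}

The even derivatives of $\Phi$ supply Gaussians multiplied by odd powers only. The following polynomial measures both a number and its Gaussian from such terms:
\[
T(\mu,\rho)=4(b-a)+(5a-3b)\mu\rho^b+(3b-a)\mu^5\rho^b-4b\mu^3\rho^a .
\]

\begin{lemma}\label{lem:T}
We have $T\ge0$ on $[0,\infty)^2$ and $T(1,1)=0$. If $\mu,\rho\ge0$ and $T(\mu,\rho)\le\delta^2$ with $\delta$ small enough, then $\mu=1+O(\delta)$ and $\rho=1+O(\delta)$.
\end{lemma}

\begin{proof}
Let $U_1=\mu\rho^b$, $U_2=\mu^5\rho^b$, $\theta_1=(5a-3b)/(4b)$, and $\theta_2=(3b-a)/(4b)$. Then $\theta_1,\theta_2>0$, $\theta_1+\theta_2=a/b<1$, and $\theta_1+5\theta_2=3$. Hence
\[
\frac{T}{4b}=1-\theta_1-\theta_2+\theta_1U_1+\theta_2U_2-U_1^{\theta_1}U_2^{\theta_2}.
\]
The right side is convex in $(U_1,U_2)\in[0,\infty)^2$. At $(1,1)$ its value and gradient vanish, and its Hessian $\mathrm{diag}(\theta)-\theta\theta^\top$ is positive definite. Therefore $T\ge C^{-1}\min\{1,(U_1-1)^2+(U_2-1)^2\}$. For $U_1,U_2$ near $1$, we conclude from $\mu^4=U_2/U_1$ and $\rho^{4b}=U_1^5/U_2$.
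\end{proof}

Let $\Sigma$ be the system \eqref{eq:system}, and let $K$ be a positive integer. We introduce nonnegative variables $\vlam=(\lambda_0,\dots,\lambda_d)$ and
\[
\h X=\big(\beta,\ (Y_i,R_i,V_i,s_i)_{0\le i\le d},\ (E_i,s_i')_{1\le i\le d},\ (s_j'')_{1\le j\le k}\big).
\]
Writing $\h Y'=(Y_1-Y_0,\dots,Y_d-Y_0)$ and $\h E=(E_1,\dots,E_d)$, we define
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_K(\h X,\vlam)={}&K\beta^{2\nu+1}-\beta^{2\nu}+\sum_{j=1}^k\big(P_j(\h Y',\h E)-\beta-s_j''\big)^2\\
&+\sum_{i=0}^d\Big[T\big(R_i\lambda_i,V_ie^{-\lambda_i^2}\big)+(Y_iR_i^2-1)^2+(\beta Y_i+s_i-1)^2\Big]\\
&+\sum_{i=1}^d\Big[(V_i-E_iV_0)^2+(\beta E_i+s_i'-1)^2\Big].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:Psi}
The function $\Psi_K$ has the following properties.
\begin{enumerate}
\item[(a)] $\Psi_K\ge-K^{-2\nu}$.
\item[(b)] If $K$ exceeds a constant depending only on $\cG$ and $\Psi_K(\h X,\vlam)<0$, then $t_i=\lambda_i^2-\lambda_0^2$ defines a solution of $\Sigma$.
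\item[(c)] If $\Sigma$ has a solution, then for every $K$ and all sufficiently large $\Lambda$ there is $(\h X,\vlam)$ with
\[
\lambda_i^2=\Lambda+O(1),\qquad1\le\|\h X\|_\infty=O(e^\Lambda),\qquad\Psi_K(\h X,\vlam)\le-\tfrac12(2\Lambda)^{-2\nu}.
\]
Here the implied constants depend on the solution.
\end{enumerate}
\end{lemma}

\begin{proof}
All summands except $-\beta^{2\nu}$ are nonnegative. So $\Psi_K<0$ forces $0<\beta<1/K$, which proves (a). It also forces every square and every $T$-term to be less than $\delta^2$, where $\delta=\beta^\nu$. Thus $Y_i,E_i\le2/\beta$. For large $K$, Lemma~\ref{lem:T} gives
\[
R_i\lambda_i=1+O(\delta),\qquad V_i=e^{\lambda_i^2}(1+O(\delta))\ge\tfrac12 .
\]
Together with $Y_iR_i^2=1+O(\delta)$ and $|V_i/V_0-E_i|\le2\delta$, this yields
\[
\lambda_i^2=Y_i+O(\delta/\beta),\qquad e^{t_i}=\frac{V_i}{V_0}(1+O(\delta))=E_i+O(\delta/\beta).
\]
The polynomial $P_j$ has gradient $O(\beta^{1-q})$ where its arguments are $O(1/\beta)$. Therefore
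\[
g_j(\vt)=P_j(\h Y',\h E)+O(\delta\beta^{-q})\ge\beta-\delta-O(\beta^2)>0
\]
for large $K$, which is (b).

For (c), let $\vt$ be a solution and put $t_0=0$. Choose $Y_i=\lambda_i^2=\Lambda+t_i$, $R_i=1/\lambda_i$, $V_i=e^{\lambda_i^2}$, $E_i=e^{t_i}$, and $\beta=1/(2\Lambda)$. For large $\Lambda$, nonnegative slack variables make all the squares vanish. The $T$-terms vanish too, and $\Psi_K=-\beta^{2\nu}(1-K\beta)$.
\end{proof}

\subsection{Simulation by ERF sums}

\begin{definition}
A \emph{block} is a function of $X_1,\dots,X_r,\lambda\ge0$ of the form
\[
B=p_0(X_1,\dots,X_r)+\sum_{c'\in\{c,c+1\}}\ \sum_{j\in\{2,4,6\}}p_{c',j}(X_1,\dots,X_r)\,\Phi^{(j)}(c'\lambda),
\]
with rational polynomials of degree at most $M$. Its \emph{homogenization} is
\[
\widetilde B(\h h,\lambda)=h_0^M\,B(h_1/h_0,\dots,h_r/h_0,\lambda),
\]
which is a homogeneous polynomial of degree $M$ in $\h h=(h_0,\dots,h_r)$.
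\end{definition}

The functions $\Phi^{(2)},\Phi^{(4)},\Phi^{(6)}$ have the same rational span as $te^{-t^2},t^3e^{-t^2},t^5e^{-t^2}$. Since $b+5\le M$ and $2\nu+1\le M$, every summand of \eqref{eq:Psi} is a block. The next lemma is the main step. Its lower bound holds at every scale, as the gNSP requires.

\begin{lemma}\label{lem:block}
From a block $B$ one can compute a list of variables $\vxi$, consisting of $\eps,h_0,\dots,h_r$ and some auxiliary variables, and ERF sums $G_0,G_1,G_2$ in $\vxi$ and one more variable $l$, with the following properties. Put
\[
F_B=G_0+KG_1+K^2G_2,\qquad H_B=D(l)+\sum_iD(l+\xi_i),\qquad\omega=\min\{\|\vxi\|_\infty,1\}.
\]
\begin{enumerate}
\item[(a)] If $K$ is large enough, then for all real $(\vxi,l)$ with $\eps\ge0$,
\[
F_B(\vxi,l)\ge\widetilde B(\hat{\h h},|l|)+\omega^N+H_B ,
\]
where $\hat h_i$ is the point of $[0,\min\{\eps,1\}]$ nearest to $h_i$.
\item[(b)] Let $K$ be arbitrary. If $0<\eps\le1$, $0\le h_i\le\eps$, and $l\ge0$, then the auxiliary variables can be chosen so that
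\[
F_B(\vxi,l)=\widetilde B(\h h,l)+O\big(\eps^N+e^{-\kappa^2l^2}\big),
\]
where the constant also depends on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Auxiliary variables.} Take one variable $\eta_\alpha$ for each multi-index $\alpha=(\alpha_0,\dots,\alpha_{r+1})$ with $1\le|\alpha|\le2M$. Let $\h e_0,\dots,\h e_{r+1}$ be the unit multi-indices. We identify $\eta_{\h e_i}$ with $h_i$ for $i\le r$, and the remaining $\eta_\alpha$ are the auxiliary variables. We first work on the region
\[
\mathcal C=\{\vxi:\ 0\le\eta_\alpha\le\eps\le1\text{ for all }\alpha\},
\]
and assume for now that $\eps>0$. Put $y_\alpha=\eta_\alpha/\eps\in[0,1]$ and $y_i=y_{\h e_i}$. For each $|\alpha|\ge2$, fix an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$, and let
\[
Z=(y_{r+1}^2-\eps^2)^2+\sum_{|\alpha|\ge2}\big(y_\alpha-y_{i(\alpha)}\,y_{\alpha-\h e_{i(\alpha)}}\big)^2=O(1).
\]
Then
\[
\eps^5Z=\eps\big(\eta_{\h e_{r+1}}^2-\eps^4\big)^2+\sum_{|\alpha|\ge2}\eps\big(\eps\eta_\alpha-\eta_{\h e_{i(\alpha)}}\,\eta_{\alpha-\h e_{i(\alpha)}}\big)^2
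\]
is a polynomial in $\vxi$ whose monomials have the odd degrees $5$, $7$, and $9$. Induction on $|\alpha|$ gives $y_\alpha=\prod_iy_i^{\alpha_i}+O(Z^{1/2})$. Also $|y_{r+1}-\eps|^2\le|y_{r+1}^2-\eps^2|\le Z^{1/2}$. Hence, for every monomial $\h h^\alpha$ of degree $M$ (so $\alpha_{r+1}=0$) and every $j\in\{2,4,6\}$,
\begin{equation}\label{eq:replace}
\eps^{j-1}\eta_{\alpha+(M-j)\h e_{r+1}}=\eps^j\Big(\eps^{M-j}\prod_{i\le r}y_i^{\alpha_i}+O(Z^{1/4})\Big)=\h h^\alpha+O(\eps^2Z^{1/4}).
\end{equation}
The left side is homogeneous of degree $j$ in $\vxi$, as Lemma~\ref{lem:fd}(b) requires.

\emph{The sum $G_0$.} Apply Lemma~\ref{lem:fd}(a) to the homogeneous parts of $\eps^5Z$ and to the homogenization of $p_0$, which has odd degree $M$. In each remaining term $\h h^\alpha\Phi^{(j)}(c'\lambda)$ of $\widetilde B$, replace $\h h^\alpha$ by the left side of \eqref{eq:replace} and apply Lemma~\ref{lem:fd}(b) with $t=c'l$. Let $G_0$ be the total, with the coefficients taken from $\widetilde B$. On $\mathcal C$ we have $\omega=\eps$, and so
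\begin{equation}\label{eq:G0}
G_0=\widetilde B(\h h,|l|)+\eps^5Z+O\Big(\eps^N+\eps^2Z^{1/4}W(l)+\eps\,\mathbf 1_{\{-C\eps\le l<0\}}\Big),
\end{equation}
where $W(l)=|l|(1+|l|)^4e^{-al^2}$.

Since $\eps^2Z^{1/4}\le(\eps^5Z)^{1/4}$, Young's inequality bounds the second error term, including its constant, by $\eps^5Z+O(W(l)^{4/3})$. By \eqref{eq:D} and $\kappa^2<4a/3$, we have $W^{4/3}=O(D)$ on the whole real line. Where the third error term is present, $l$ is bounded, so \eqref{eq:D} gives $\eps\le|l|+|l+\eps|=O(D(l)+D(l+\eps))$. We obtain
\begin{equation}\label{eq:G0low}
G_0\ge\widetilde B(\h h,|l|)-C\big(\eps^N+D(l)+D(l+\eps)\big)\qquad(\vxi\in\mathcal C,\ l\in\R).
\end{equation}
By continuity this also holds for $\eps=0$.

\emph{The sums $G_1$ and $G_2$.} Define
\[
G_1=H_B+\sum_\alpha\big[\Theta(\eta_\alpha)+\Theta(\eps-\eta_\alpha)-\Theta(\eps)\big],\qquad G_2=\sum_i\Gamma(\xi_i).
\]
Suppose first that $\|\vxi\|_\infty\le1$ and $\eps\ge0$. Let $\hat\vxi\in\mathcal C$ be obtained by projecting each $\eta_\alpha$ onto $[0,\eps]$. Since $|\eta|+|\eps-\eta|-\eps$ is twice the distance from $\eta$ to $[0,\eps]$, \eqref{eq:Theta} gives
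\begin{equation}\label{eq:G1}
G_1=H_B+2\|\vxi-\hat\vxi\|_1+O(\omega^N).
\end{equation}
Apply \eqref{eq:G0low} at $\hat\vxi$, and use the Lipschitz continuity of $G_0$, the bound $D(l)+D(l+\eps)\le H_B$, and \eqref{eq:Gamma}. The result is
\[
F_B-\widetilde B(\hat{\h h},|l|)\ge(2K-C)\|\vxi-\hat\vxi\|_1+(K-C)H_B+(K^2/C-CK-C)\,\omega^N .
\]
If instead $\|\vxi\|_\infty>1$, we use that $G_0$, $G_1-H_B$, and $\widetilde B(\hat{\h h},|l|)$ are bounded. This gives
\[
F_B-\widetilde B(\hat{\h h},|l|)\ge KH_B+K^2/C-CK-C .
\]
In both cases (a) follows for large $K$.

For (b), choose $y_{r+1}=\eps$ and $y_\alpha=\prod_iy_i^{\alpha_i}$. Then $\vxi\in\mathcal C$ and $Z=0$. Moreover $H_B=O(e^{-\kappa^2l^2})$, because $l+\xi_i\ge l\ge0$. The claim follows from \eqref{eq:G0}, \eqref{eq:G1}, and \eqref{eq:Gamma}.
\end{proof}

\subsection{The sensing matrix and exact recovery}

Write $\Psi_K$ as a sum of $K+O(k)$ blocks, counting $K\beta^{2\nu+1}$ as $K$ copies of $\beta^{2\nu+1}$. A block that contains no $\lambda_i$ is regarded as a function of $\lambda_0$. Up to renaming variables, these blocks come from a finite list that depends only on $\cG$. Let $Q$ be a common denominator of the coefficients of $G_0,G_1,G_2$ over this list. It does not depend on $K$.

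We apply Lemma~\ref{lem:block} to each block. The variables $\eps$ and $h_0$ are shared by all blocks. Each coordinate $X$ of $\h X$ has one variable $h_X$, and each $\lambda_i$ has one variable $l_i$, shared by the blocks in which they occur. Every block has its own auxiliary variables. From now on, $\vxi$ denotes all variables other than $\h l=(l_0,\dots,l_d)$, and $\vu=(\vxi,\h l)$. Define
\[
F(\vu)=Q\sum_BF_B+\sum_i\big[\phi(u_i)-\phi(u_i)\big].
\]
Expand the integer coefficients into repeated terms, without cancelling anything, to get
\[
F(\vu)=\sum_{j\notin S}\phi(\ell_j(\vu))-\sum_{j\in S}\phi(\ell_j(\vu)),\qquad S\subseteq\{1,\dots,n\}.
\]
Let $j(i)\in S$ be the index of the added term $-\phi(u_i)$. The matrix $\vA$ has one row for each of the other indices $j$, expressing the equation $v_j=\ell_j(v_{j(1)},v_{j(2)},\dots)$. It is an integer matrix with fewer rows than columns. Its kernel consists of the vectors $\vv=(\ell_j(\vu))_{j=1}^n$, and for these
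\begin{equation}\label{eq:gap}
J(\vv_{S^c})-J(\vv_S)=F(\vu),\qquad\|\vu\|_\infty\le\|\vv_S\|_\infty .
\end{equation}
The pair $(\vA,S)$ is computable from $\cG$, $\Sigma$, and $K$.

\begin{theorem}\label{thm:main}
For every finite set $\cG$ of exponential polynomials there are integers $K_0$ and $C$ such that the following hold for every system $\Sigma$ of $k$ inequalities over $\cG$ and every $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $K\ge1$. If $\Sigma$ has a solution, then there are $\vx$ supported on $S$ and $\vz$ with $\vA\vz=\vA\vx$ and $J_\sigma(\vz)<J_\sigma(\vx)$.
\item[(b)] Let $K\ge K_0$. If $\vx$ is supported on $S$, $\vz\ne\vx$, $\vA\vz=\vA\vx$, and $J_\sigma(\vz)\le J_\sigma(\vx)$, then $\Sigma$ has a solution $\vt$ with
\[
\|\vt\|_\infty\le\big(2+\sigma^{-1}\min\{\|\vx\|_\infty,\|\vx-\vz\|_\infty\}\big)^2 .
\]
\item[(c)] Let $K\ge K_0$. Every Bernstein penalty, including $L_1$, recovers every signal supported on $S$.
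\item[(d)] For $K=K_0$, the matrix $\vA$ has at most $Ck$ columns and entries of magnitude at most $C$. For fixed $\cG$ it is computable in polynomial time.
\end{enumerate}
In particular, for $K\ge K_0$, the gNSP of ERF holds on $S$ if and only if $\Sigma$ has no solution.
\end{theorem}

\begin{proof}
By scaling, we may take $\sigma=1$ in (a) and (b).

To prove (a), take $(\h X,\vlam)$ from Lemma~\ref{lem:Psi}(c) and set
\[
\h l=\vlam,\qquad\eps=e^{-\Lambda/M},\qquad h_0=\eps/\|\h X\|_\infty,\qquad h_X=h_0X .
\]
Choose the auxiliary variables by Lemma~\ref{lem:block}(b). With constants independent of $\Lambda$, we have $h_0^M\ge C^{-1}e^{-(M+1)\Lambda}$. Hence, by \eqref{eq:par},
\begin{align*}
F(\vu)/Q&=h_0^M\Psi_K(\h X,\vlam)+O\big(e^{-N\Lambda/M}+e^{-\kappa^2\Lambda}\big)\\
&\le-C^{-1}\Lambda^{-2\nu}e^{-(M+1)\Lambda}+O\big(e^{-(M+2)\Lambda}\big).
\end{align*}
This is negative for large $\Lambda$. By \eqref{eq:gap}, the vectors $\vx=\vv_S$ and $\vz=-\vv_{S^c}$ are as required.

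Choose $K_0$ so large that Lemma~\ref{lem:Psi}(b) applies, that Lemma~\ref{lem:block}(a) applies to each block in the finite list, and that $QK_0^{-2\nu}\le1/2$. This choice depends only on $\cG$. Part (d) follows, because each block contributes a bounded number of terms with bounded coefficients.

Let $K\ge K_0$, $\omega=\min\{\|\vxi\|_\infty,1\}$, and $H=\sum_BH_B$. The function $H$ is a sum of terms $D(\ell(\vu))$ whose linear forms have no common zero except $\vu=\h0$. Therefore
\begin{equation}\label{eq:H}
H(\vu)>0\quad\text{and}\quad\lim_{\tau\to0^+}H(\tau\vu)/\tau>0\qquad(\vu\ne\h0).
\end{equation}
The projections $\hat h_0,\hat h_X$ are the same in all blocks. Summing Lemma~\ref{lem:block}(a) thus gives, for $\eps\ge0$,
\begin{equation}\label{eq:low1}
F(\vu)\ge Q\,\widetilde\Psi_K(\hat{\h h},|\h l|)+\omega^N+H(\vu),\qquad\text{where }\widetilde\Psi_K=\sum_B\widetilde B .
\end{equation}
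By Lemma~\ref{lem:Psi}(a), we have $Q\widetilde\Psi_K(\hat{\h h},|\h l|)\ge-\hat h_0^M/2$ when $\hat h_0>0$, and by continuity also when $\hat h_0=0$. Since $\hat h_0\le\omega$ and $F,H$ are even, it follows that for all $\vu$,
\begin{equation}\label{eq:low2}
F(\vu)\ge\omega^N-\tfrac12\omega^M+H(\vu)\ge-\tfrac12 .
\end{equation}

To prove (b), let $\vv=\vx-\vz$, and let $\vu\ne\h0$ be its parameter vector. We have $J(\vz)=J(\vx-\vv_S)+J(\vv_{S^c})\le J(\vx)$, so
\begin{equation}\label{eq:defect}
\sum_{j\in S}\big[\phi(x_j-v_j)+\phi(v_j)-\phi(x_j)\big]\le-F(\vu)\le\tfrac12 .
\end{equation}
Each bracket is nonnegative by subadditivity, and hence $F(\vu)\le0$. Apply \eqref{eq:low1} to whichever of $\pm\vu$ has $\eps\ge0$. By \eqref{eq:H} we get $\widetilde\Psi_K(\hat{\h h},|\h l|)<0$. So $\hat h_0>0$, and $\Psi_K$ is negative at $X=\hat h_X/\hat h_0$, $\vlam=|\h l|$. Lemma~\ref{lem:Psi}(b) now provides a solution of $\Sigma$ with
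\[
\|\vt\|_\infty\le\|\h l\|_\infty^2\le\|\vv_S\|_\infty^2\le\|\vx-\vz\|_\infty^2 .
\]
It remains to show that $\|\vv_S\|_\infty\le\|\vx\|_\infty+2$. If $j\in S$ and $|v_j|\ge2$, then $\phi(x_j)-\phi(v_j)\le e^{-4}$. So \eqref{eq:defect} gives $\phi(x_j-v_j)\le\frac12+e^{-4}<\frac23\le\phi(1)$, and thus $|v_j|\le|x_j|+1$.

To prove (c), it suffices by \eqref{eq:bern} to verify the gNSP for $\psi(t)=t$ and for $\psi(t)=1-e^{-\zeta t}$. Let $\vu\ne\h0$. By \eqref{eq:gap}, \eqref{eq:H}, \eqref{eq:low2}, and $M>1$,
\[
\|\vv_{S^c}\|_1-\|\vv_S\|_1=\lim_{\tau\to0^+}F(\tau\vu)/\tau>0 .
\]
Next put $w=\|\vxi\|_\infty$. By \eqref{eq:H} and \eqref{eq:low2}, we have $F(\vu/\sigma)>\frac12$ for $\sigma\le w$ and $F(\vu/\sigma)>-\frac12(w/\sigma)^M$ for $\sigma>w$. The weight $e^{-\zeta^2\sigma^2/4}$ decreases in $\sigma$. So for $\psi(t)=1-e^{-\zeta t}$, formula \eqref{eq:mix} gives
\begin{align*}
\frac{\sqrt\pi}{\zeta^2}\big(J^\psi(\vv_{S^c})-J^\psi(\vv_S)\big)&=\int_0^\infty e^{-\zeta^2\sigma^2/4}\,\sigma F(\vu/\sigma)\,d\sigma\\
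&>e^{-\zeta^2w^2/4}\Big(\frac{w^2}{4}-\frac{w^2}{2(M-2)}\Big)\ge0 .\qedhere
\end{align*}
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now apply Theorem~\ref{thm:main} to particular systems. We treat the size of a failing signal and the difficulty of verification in turn.

\subsection{Amplitude of a failing signal}

Let $\tow(0)=1$ and $\tow(k+1)=e^{\tow(k)}$.

\begin{theorem}\label{thm:tower}
There is an absolute constant $C$ with the following property. For every $k\ge1$ there are an integer matrix, with at most $Ck$ columns and entries of magnitude at most $C$, and a support $S$ such that for every $\sigma>0$:
\begin{enumerate}
\item[(a)] ERF recovers every signal $\vx$ supported on $S$ with $\|\vx\|_\infty\le\sigma\tow(k)$;
\item[(b)] some signal supported on $S$ does not minimize $J_\sigma$ among the vectors with the same measurements;
\item[(c)] every Bernstein penalty, including $L_1$, recovers every signal supported on $S$.
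\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cG=\{t-1,\ t'-e^{t}\}$, $K=K_0$, and the system
\[
t_1-1>0,\qquad t_{i+1}-e^{t_i}>0\quad(1\le i\le k+2).
\]
It is solvable. Every solution satisfies $t_{k+3}>\tow(k+2)\ge(2+\tow(k))^2$, since $e^t\ge2\log(2+t)$ for $t\ge1$. All claims now follow from Theorem~\ref{thm:main}.
\end{proof}

Equivalently, every $\sigma\ge1/\tow(k)$ recovers all signals on $S$ with $\|\vx\|_\infty\le1$, but every sufficiently small $\sigma$ fails for one of them. By Theorem~\ref{thm:main}(b), any minimizer other than the true signal is at distance more than $\sigma\tow(k)$ from it. The doubly exponential bound of Section~\ref{sec:base} therefore has no counterpart for ERF with any fixed number of exponentials. Replacing $\vA$ by a block diagonal matrix $\mathrm{diag}(\vA,\vA')$ does not affect recovery on $S$, so the same behavior occurs for $m\times n$ matrices with $|S|=O(k)\ll m\ll n$.

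\subsection{Verification of the gNSP}

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the existential theory of the real field. It contains NP, and $\forall\R$ consists of the complements of its problems.

\begin{theorem}\label{thm:verify}
Consider the problem of deciding, given an integer matrix and a support $S$, whether the gNSP of ERF holds on $S$.
\begin{enumerate}
\item[(a)] The problem is $\forall\R$-hard, even for matrices with bounded entries for which every Bernstein penalty recovers all signals on $S$.
\item[(b)] If the problem is decidable, then so is the first-order theory of $\R_{\exp}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that an orientation, clockwise or counterclockwise, is prescribed for every triple of a finite set. It is $\exists\R$-complete to decide whether some configuration of points in the plane has these orientations \cite{Mnev,Shor,Mat}. After ordering each triple suitably, its condition says that a fixed $3\times3$ determinant in six coordinates is positive. This is a system over a one-element set $\cG$, and Theorem~\ref{thm:main} applies with $K=K_0$.

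(b) Assume that the gNSP is decidable. We first decide whether an arbitrary system $\Sigma$ of the form \eqref{eq:system} is solvable. Let $\cG=\{g_1,\dots,g_k\}$ and run two searches in parallel. The first looks for a rational solution by evaluating the $g_j$ at rational points with increasing precision. It halts exactly when $\Sigma$ is solvable, because the solution set is open. The second builds $(\vA,S)$ for $K=1,2,\dots$ and halts when the gNSP holds. By Theorem~\ref{thm:main}(a) and (b), it halts exactly when $\Sigma$ is not solvable. In particular, we do not need to compute $K_0$.

By (F1), it now suffices to enumerate the exponential polynomials $g$ on $\R^d$ that have a zero. Consider tuples consisting of exponential polynomials $\h f=(f_1,\dots,f_d)$, an invertible rational matrix $\h P$, a closed Euclidean ball $\mathcal B$ with rational center $\vt^0$ and rational radius $r>0$, and a positive integer $L$. Write $\h f'$ for the Jacobian of $\h f$. Call a tuple a \emph{certificate} for $g$ if
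\begin{enumerate}
\item[(i)] $\|\h I-\h P\h f'(\vt)\|_2<1/2$ on $\mathcal B$, and $\|\h P\h f(\vt^0)\|_2<r/2$;
\item[(ii)] the system $r^2-\|\vt-\vt^0\|_2^2>0$, $\ g(\vt)^2-L\|\h f(\vt)\|_2^2>0$ has no solution.
\end{enumerate}
Condition (i) consists of strict inequalities on a compact set, so interval arithmetic confirms it in finite time whenever it holds. Condition (ii) is decidable by the previous paragraph, after clearing denominators. Hence we can enumerate all $g$ that have a certificate.

If (i) holds, then $\vt\mapsto\vt-\h P\h f(\vt)$ is a contraction of $\mathcal B$ into its interior. So $\h f$ has a zero in the interior of $\mathcal B$, and (ii) forces $g$ to vanish there. Conversely, suppose that $g$ has a zero. Take $\h f$ and a common zero $\vt^*$ as in (F2). Near $\vt^*$ we have $|g(\vt)|=O(\|\vt-\vt^*\|_2)$ and $\|\vt-\vt^*\|_2=O(\|\h f(\vt)\|_2)$. So $g^2\le L\|\h f\|_2^2$ on a neighborhood of $\vt^*$, for some $L$. Choosing $\h P$ close to $\h f'(\vt^*)^{-1}$, then $r$ small, and then $\vt^0$ close to $\vt^*$ gives a certificate. Thus $g$ has a zero if and only if it has a certificate.
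\end{proof}

By Proposition~\ref{prop:order}, the question whether ERF succeeds on \emph{all} supports of size $s$ is in coNP. By Theorem~\ref{thm:verify}(a), the same question for \emph{one} support is not in coNP unless $\exists\R=\mathrm{NP}$.

\section{Conclusions and future works}\label{sec:end}

We have compared the gNSP of the ERF regularization with the NSP. Over all $s$-sparse signals, the two differ by at most one unit of sparsity. On a fixed support, the gNSP can encode any system of strict exponential polynomial inequalities while $L_1$, $L_p$, TL1, and log-sum all succeed. As a result, the first failure of ERF can occur at an amplitude of tower size, and the criterion cannot be replaced by an equivalent decidable one without solving Tarski's problem.

These are worst-case statements about exact recovery. The constants are large and the margins in the gNSP inequality are extremely small, so the examples do not conflict with the favorable experiments of \cite{GLQY}. We have not proved that the gNSP is undecidable, nor that it reduces back to the theory of $\R_{\exp}$. It also remains open whether a tower of height $O(n)$ bounds the smallest failing signal for all matrices with bounded integer entries.

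\end{document}
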